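# A short consistency proof for mixtures of nonparametric autoregressions

Claude

*Autonomous unpublished manuscript*

We give a short proof of the consistency theorem of Franke, Stockis, Tadjuidje-Kamgaing, and Li for local quasi maximum likelihood estimates in stationary mixtures of autoregressions. It combines one elementary martingale lemma, used twice, with Wald's compactness argument. We keep the compact parameter set, the identifiability condition and the positive continuous innovation density. Mixing and the moment bound given two observations are not needed; fourth moments and continuity of the model functions at the point of interest suffice. We require that either the innovation density or the kernel is bounded. The original proof uses the former without listing it as an assumption, and an example shows that the statement can fail if neither holds.

**Keywords:** nonparametric autoregression; mixture; local likelihood; kernel estimates; consistency; martingale

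*AMS Subject Classification*: 62G08; 62M10

## 1. Introduction

We consider observations $Y_0,\dots,Y_N$ from a strictly stationary time series which switches between $M$ autoregressions,

$$Y_t=\sum_{k=1}^M Z_{t,k}\{m_k(Y_{t-1})+s(Y_{t-1})\varepsilon_{t,k}\}.\tag{1}$$

Given the past, the hidden vector $Z_t$ is the $k$th unit vector with probability $\pi_k^0(Y_{t-1})$. The innovations $\varepsilon_{t,k}$ are i.i.d. with mean 0, variance 1 and density $p$, and they are independent of $Z_t$ and of the past. Hence $\{Y_t\}$ is a Markov chain with transition density

$$q(y|u)=\sum_{k=1}^M\frac{\pi_k^0(u)}{s(u)}\,p\Big(\frac{y-m_k(u)}{s(u)}\Big).\tag{2}$$

Franke, Stockis, Tadjuidje-Kamgaing, and Li (2011), henceforth FSTL, estimate the unknown functions at a point $x$ by maximising a kernel-weighted Gaussian mixture likelihood. Their main result, Theorem A.3, is the consistency of this estimate. They derive uniform convergence of the likelihood from bounds on its gradient, following Härdle and Tsybakov (1988). The underlying law of large numbers is taken from the theory of Masry and Fan (1997) for $\alpha$-mixing processes, whose conditions on joint densities and conditional moments then have to be verified. Mixing is also the tool of Fermín, Ríos, and Rodríguez (2014) for Markov switching.

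For other kernel estimates, it is known that mixing can be avoided; compare Yakowitz (1989) for Markov chains and Laïb and Ould-Saïd (2000) for robust estimates from ergodic data. Atchadé (2009) gives a martingale proof for Nadaraya–Watson estimates, which needs geometric ergodicity, a Lipschitz kernel and slowly decreasing bandwidths. Closest to our approach are Guerre (2004) and Delattre and Gaïffas (2011), who measure the estimation error by the random number of observations near $x$. The latter authors return to a mixing condition to determine the size of that number. In model (1), a single lemma controls both the error and the number of observations.

Section 2 introduces the estimate and compares our assumptions with those of FSTL. Section 3 explains the idea and the origin of its ingredients. The complete proof is in Sections A.1 and A.2 of the appendix. Section A.3, which is not needed for the proof, shows that our boundedness condition cannot be omitted.

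## 2. Local quasi maximum likelihood estimates

Let $\Theta$ consist of all $\vartheta=(\pi_1,\dots,\pi_{M-1},\mu_1,\dots,\mu_M,\sigma)$ with $\sigma>0$ and $\pi_1,\dots,\pi_M\ge0$, where $\pi_M=1-\pi_1-\dots-\pi_{M-1}$. Writing $\varphi$ for the standard normal density and $K_h(u)=K(u/h)/h$, we fix $x$ and set

$$\rho(y,\vartheta)=\log\sum_{k=1}^M\frac{\pi_k}{\sigma}\varphi\Big(\frac{y-\mu_k}{\sigma}\Big),\qquad R_N(\vartheta)=\sum_{t=1}^NK_h(x-Y_{t-1})\rho(Y_t,\vartheta).$$

The estimate $\hat\vartheta_N$ is any measurable maximiser of $R_N$ over a given set $\Theta_0\subseteq\Theta$. Its target is

$$\vartheta_0=(\pi_1^0(x),\dots,\pi_{M-1}^0(x),m_1(x),\dots,m_M(x),s(x)).$$

We assume that

- **(C1)** $p$ is positive and continuous, and $\int z^4p(z)\,dz<\infty$.
- **(C2)** The functions $\pi_k^0$, $m_k$ and $s$ are continuous at $x$, and $s\ge c_\sigma>0$ everywhere.
- **(C3)** $K\ge0$, $\int K=1$, and $K$ has compact support.
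- **(C4)** $\Theta_0$ is compact, and $\vartheta_0$ is the unique maximiser in $\Theta_0$ of $r(\vartheta)=E\{\rho(Y_1,\vartheta)|Y_0=x\}$.
- **(B)** At least one of $p$ and $K$ is bounded.

Under these conditions, Theorem 3 below states that $\hat\vartheta_N\to\vartheta_0$ in probability whenever $h\to0$ and $Nh\to\infty$.

Conditions (C1)–(C4) are contained in the hypotheses of FSTL. These further include a rate of $\alpha$-mixing, moments of order $4+2\delta$, a uniform bound on $E\{Y_1^4|Y_0=x',Y_t=x''\}$, continuous differentiability near $x$, symmetry of $K$ and a positive lower bound for the $\pi_k$. We use none of them.

*Remark 1* Condition (B) is missing from the statement of FSTL. Their proof uses that $p$ is bounded and infers this from continuity and integrability, but a continuous density may have arbitrarily high narrow peaks. We cover bounded $p$ with every kernel they admit, which is the whole range of their argument. We also cover every $p$ they admit if the kernel is bounded. If both are unbounded, their statement is false in general, by Proposition 4.

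## 3. The martingale argument

We write

$$Pg(u)=\int g(y)q(y|u)\,dy=\sum_{k=1}^M\pi_k^0(u)\int g\big(m_k(u)+s(u)z\big)p(z)\,dz.\tag{3}$$

Then $E\{g(Y_t)|\mathcal F_{t-1}\}=Pg(Y_{t-1})$ for $\mathcal F_t=\sigma(Y_0,\dots,Y_t)$.

By the argument of Wald (1949), consistency depends only on the *signs* of finitely many kernel sums. We therefore need neither their limits nor a kernel density estimate. Suppose that a weight $0\le w\le1$ lives on a small interval $I$ on which $Pg\ge\gamma>0$. Replacing summands by their conditional expectations twice gives

$$\sum_t w(Y_{t-1})g(Y_t)\approx\sum_t w(Y_{t-1})Pg(Y_{t-1})\ge\gamma\sum_t w(Y_{t-1})\approx\gamma\sum_t Pw(Y_{t-2}).$$

Finally, $Pw(u)\ge\min_{y\in I}q(y|u)\int w$, and this minimum is positive and free of the bandwidth.

Lemma 1 justifies both replacements. It is a version for triangular arrays of Lévy's conditional Borel–Cantelli lemma; compare Dubins and Freedman (1965) and Freedman (1973). The normalisation by $a+V_t$ in its proof is also used, with exponential moments, by Delattre and Gaïffas (2011, Theorem 2). The only probabilistic limit theorem we quote for the proof is Birkhoff's, applied to one fixed bounded function.

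## 4. Conclusion

Under (C1)–(C4) and (B), consistency in the stationary model (1) follows from the one-step transition law. The proof needs no covariance inequalities, joint densities, derivatives of the likelihood or uniform convergence. As in FSTL, identifiability remains an assumption, and the result concerns the maximiser of the likelihood rather than the algorithm used to compute it.

## Appendix

Unless stated otherwise, limits are taken for $N\to\infty$, $h\to0$, $Nh\to\infty$.

### A.1. *Auxiliary results on kernel sums*

**Lemma 1** *For each $N$, let $\xi_1,\dots,\xi_N$ be square integrable and adapted to $\{\mathcal F_t\}$. Set $v_t=E\{\xi_t|\mathcal F_{t-1}\}$ and $V_t=v_1+\dots+v_t$. Assume that $E\{\xi_t^2|\mathcal F_{t-1}\}\le Cv_t$ for a constant $C>0$ not depending on $t$ or $N$, and that $V_N\to\infty$ in probability. Then*

$$\sum_{t=1}^N\xi_t=V_N(1+o_p(1)).$$

*Proof* Let $D_t=\sum_{j\le t}(\xi_j-v_j)$ and $a>0$. As $v_t\ge0$ and $V_t$ is $\mathcal F_{t-1}$-measurable,

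$$E\Big\{\frac{D_t^2}{(a+V_t)^2}\Big|\mathcal F_{t-1}\Big\}\le\frac{D_{t-1}^2+Cv_t}{(a+V_t)^2}\le\frac{D_{t-1}^2}{(a+V_{t-1})^2}+\frac{C}{a+V_{t-1}}-\frac{C}{a+V_t}.$$

Taking expectations and summing gives $E\{D_N^2/(a+V_N)^2\}\le C/a$. By Chebyshev's inequality, for $\eta>0$,

$$\mathrm{pr}(|D_N|>\eta V_N)\le\mathrm{pr}(V_N<a)+\frac{4C}{a\eta^2}.$$

Let $N\to\infty$ and then $a\to\infty$. ∎

**Proposition 2** *Let $\{Y_t\}$ be a stationary solution of (1), and assume (C1)–(C3) and (B). If $g$ is continuous, $g(y)/(1+y^2)$ is bounded and $Pg(x)>0$, then*

$$\mathrm{pr}\Big(\sum_{t=1}^NK_h(x-Y_{t-1})g(Y_t)>0\Big)\to1.$$

*Proof* By (3) and dominated convergence, $Pg$ and $P(g^2)$ are continuous at $x$. So there are constants $\gamma,C>0$ and a compact interval $I$, with $x$ in its interior, on which $Pg\ge\gamma$ and $P(g^2)\le C$.

The function $c(u)=\min_{y\in I}q(y|u)$ is positive by (C1), and it is at most $1/|I|$. By Birkhoff's ergodic theorem, the averages of $c(Y_t)$ converge a.s. to the conditional expectation $\Lambda$ of $c(Y_0)$ given the invariant $\sigma$-field. In particular, $\Lambda>0$ a.s.

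With $b=\sqrt{Nh}\to\infty$, we rescale the kernel and cut it off at 1:

$$\kappa(u)=\frac1bK\Big(\frac{x-u}{h}\Big),\qquad w=\min(\kappa,1).$$

For large $N$, both functions vanish outside $I$. As $\int K=1$,

$$N\int w=b\int\min(K,b)=b(1+o(1)),\qquad N\int(\kappa-w)=o(b).\tag{4}$$

(a) Take $\xi_t=w(Y_t)$, $1\le t\le N-1$. Then $\xi_t^2\le\xi_t$ and $v_t\ge c(Y_{t-1})\int w$. By (4), $V_{N-1}\ge b(\Lambda+o_p(1))$, and Lemma 1 gives

$$\sum_{t=1}^Nw(Y_{t-1})\ge b(\Lambda+o_p(1)).$$

(b) Take $\xi_t=w(Y_{t-1})g(Y_t)$, $1\le t\le N$. Then $v_t\ge\gamma w(Y_{t-1})$ and $E\{\xi_t^2|\mathcal F_{t-1}\}\le Cw(Y_{t-1})\le(C/\gamma)v_t$. By (a), Lemma 1 applies again, and

$$\sum_{t=1}^Nw(Y_{t-1})g(Y_t)\ge b(\gamma\Lambda+o_p(1)).\tag{5}$$

(c) If $K$ is bounded, then $w=\kappa$ for large $N$. If $p$ is bounded, then $q$, and hence the stationary density, is bounded by $C'=\sup p/c_\sigma$. Using $P|g|\le\sqrt C$ on $I$ and (4), we then have

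$$E\Big|\sum_{t=1}^N(\kappa-w)(Y_{t-1})\,g(Y_t)\Big|\le C'\sqrt C\,N\int(\kappa-w)=o(b).$$

In either case, (5) holds with $\kappa$ in place of $w$. The assertion follows, as $\Lambda>0$ a.s. and $\kappa(u)$ is a positive multiple of $K_h(x-u)$. ∎

### A.2. *Consistency of the estimate*

**Theorem 3** *Let $\{Y_t\}$ be a stationary solution of (1), and assume (C1)–(C4) and (B). Then $\hat\vartheta_N\to\vartheta_0$ in probability for $N\to\infty$, $h\to0$, $Nh\to\infty$.*

*Proof* A mixture density lies between the smallest and the largest of its components. As $\Theta_0$ is compact, $|\rho(y,\vartheta)|/(1+y^2)$ is therefore bounded on $\mathbb R\times\Theta_0$. For an open ball $U$ with centre $\vartheta\in\Theta_0\setminus\{\vartheta_0\}$, set

$$g_U(y)=\rho(y,\vartheta_0)-\max_{\vartheta'\in\overline U\cap\Theta_0}\rho(y,\vartheta').$$

This function is continuous, and $g_U(y)/(1+y^2)$ is bounded uniformly in $U$. As the radius tends to 0, dominated convergence gives $Pg_U(x)\to r(\vartheta_0)-r(\vartheta)>0$.

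Hence, for $\eta>0$, the compact set $\{\vartheta\in\Theta_0:\|\vartheta-\vartheta_0\|\ge\eta\}$ is covered by finitely many balls $U$ with $Pg_U(x)>0$. If $\hat\vartheta_N$ lies in such a ball, then

$$\sum_{t=1}^NK_h(x-Y_{t-1})g_U(Y_t)\le R_N(\vartheta_0)-R_N(\hat\vartheta_N)\le0.$$

By Proposition 2, the probability of each of these finitely many events tends to 0. ∎

### A.3. *Unbounded kernels and densities*

Without (B), a single observation may carry almost all of the kernel weight.

**Proposition 4** *There are a model (1) with $M=1$ and a kernel, with $p$ and $K$ both unbounded, which satisfy all hypotheses of Theorem A.3 of FSTL at $x=0$, but for which $\hat\vartheta_N$ with $h=N^{-1/2}$ is not consistent.*

*Proof* We repeatedly use that a normal density of any variance is less than 1 at distance at least $1/4$ from its mean. This follows from $z\varphi(z)<1/4$.

(a) *The model.* Let $\ell_n=\exp(-n^3)$ for $n\ge0$. Take mutually independent standard normal variables $G_t$ and integer variables $L_t$ with $\mathrm{pr}(L_t=j)=2^{-|j|}/3$, and set

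$$e_t=L_t+\ell_{|L_t|}G_t.$$

The density of $e_t$ is positive, symmetric and unbounded, and all moments are finite. It is continuous, since the series defining it converges locally uniformly. Let the constant $s$ be the standard deviation of $e_t$, and $\varepsilon_t=e_t/s$.

Divide $J=(1/4,1/2]$ into the intervals $J_n=(1/4+2^{-n-2},\,1/4+2^{-n-1}]$, $n\ge1$. Let $m=-n$ on $J_n$ and $m=0$ outside $J$, and consider $Y_t=m(Y_{t-1})+e_t$. We choose

$$K(u)=\tfrac14|u|^{-1/2}\,1\{0<|u|\le1\},\qquad\Theta_0=[-1,1]\times[s/2,2s].$$

(b) *The hypotheses.* The model functions are constant near 0. The function $r(\mu,\sigma)=-\log(\sigma\sqrt{2\pi})-(s^2+\mu^2)/(2\sigma^2)$ has its unique maximum at $\vartheta_0=(0,s)$.

Given the past and $L_t$, the variable $Y_t$ is normal with the integer mean $m(Y_{t-1})+L_t$. Its conditional density is thus at most 1 on $J$. From any starting value, we therefore have $Y_1\notin J$ with probability at least $3/4$, and in that case $Y_2=e_2$. So the two-step transition law dominates $3/4$ times the law of $e_t$. This is Doeblin's condition, which yields a stationary solution with geometrically decreasing mixing coefficients (Meyn and Tweedie 1993, Chapter 16). We index it by $t\in\mathbb Z$. Its density is at least $3/4$ times that of $e_t$, and so is bounded away from 0 on $J$.

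If $Y_0=x'$ with $|x'|<1/4$, then $Y_1=e_1$. Given also $Y_1\notin J$, the later observations are independent of $Y_1$. Hence

$$E\{Y_1^4|Y_0=x',Y_t=x''\}\le1+E\{e_1^4|e_1\notin J\},\qquad t\ge2.$$

For $t=1$, the left-hand side is $(x'')^4$. All hypotheses of FSTL are therefore satisfied.

(c) *Inconsistency.* For large $n$, let $A_t=\bigcup_{j\ge n}\{Y_{t-1}\in J_j,\ L_t=j\}$. The lower and upper density bounds on $J$ give, for some $\beta\in(0,1)$ not depending on $n$,

$$\mathrm{pr}(A_t,\ e_{t+1}>2)\ge\beta4^{-n},\qquad\mathrm{pr}(A_i\cap A_t)\le16^{-n}\quad(i<t).$$

For the second inequality, condition on $L_{t-1}$ and on everything up to time $t-2$. This determines $A_i$ and leaves $A_t$ a probability of at most $4^{-n}$.

Take $N=\lfloor\beta4^n/2\rfloor$. Let $B_n$ be the event that exactly one of $A_0,\dots,A_{N-1}$ occurs, say $A_\tau$, and that $e_{\tau+1}>2$. Then

$$\mathrm{pr}(B_n)\ge N\beta4^{-n}-N^216^{-n}\to\beta^2/4.$$

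Outside $A_t$, the conditional normal law of $Y_t$ has a nonzero integer mean or a standard deviation of at least $\ell_{n-1}$. Hence $\mathrm{pr}(A_t^c,\ |Y_t|\le\ell_{n-1}N^{-2})\le2N^{-2}$. Using also Chebyshev's inequality, we have with probability tending to 1, for all $0\le t<N$,

$$|G_t|\le N,\qquad|e_{t+1}|\le N,\qquad|Y_t|>\ell_{n-1}N^{-2}\ \text{ unless }A_t\text{ occurs}.$$

If $B_n$ occurs as well, then a.s. $0<|Y_\tau|\le N\ell_n\le h$, and

$$\frac{K_h(Y_t)}{K_h(Y_\tau)}\le\Big(\frac{N^3\ell_n}{\ell_{n-1}}\Big)^{1/2}=o(N^{-2}),\qquad 0\le t<N,\ t\ne\tau.$$

Moreover, $Y_{t+1}=e_{t+1}$ whenever $K_h(Y_t)>0$. The weighted mean $\sum_tK_h(Y_t)Y_{t+1}/\sum_tK_h(Y_t)$ is therefore at least $2-o(1)$. The first component of $\hat\vartheta_N$ is the point of $[-1,1]$ nearest to this mean. Along these sample sizes, it equals 1 with probability at least $\beta^2/4-o(1)$, whereas $m(0)=0$. ∎
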